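# On the Minimax Regret of Multi-Armed Bandit with Impatient Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Multi-Armed Bandit (MAB) model of Shao & Fang (2024), in which an arm is lost once it has gone unpulled for too long. When a cycle of length $n$ keeps all $K$ arms, their FC-SE algorithm has regret $O(n+\sqrt{nT\ln T})$. We propose FC-Duel, whose regret is
$$O\Big(\sqrt{KT}+\min\big\{(n\ln K)^{1/4}\sqrt T,\ T^{2/3}\big\}\Big),$$
and we prove that this is optimal up to an absolute constant for all $K\le n\le K2^{K/2}$. When the cycle keeps only some arms, we reduce their bound $O(K^{4/3}T^{2/3}(n\ln T)^{1/3})$ to $O(K^{1/3}T^{2/3})$, as a special case of a bound that does not depend on $n$. Finally, we determine the minimax regret of every patience vector up to factors depending only on $K$.

## 1. Introduction

In the MAB problem (Robbins, 1952), a learner repeatedly chooses among arms with unknown mean rewards. In advertising and crowdsourcing the arms are participants, and they may quit when they receive no business. Shao & Fang (2024) model this by giving arm $k$ a patience $m_k$: the arm leaves after $m_k$ consecutive rounds without a pull. Their Feasible Cycle-based Successive Elimination (FC-SE) algorithm repeats a cycle that keeps the arms in the game and removes those that prove inferior. Two examples show how restrictive such a cycle can be.

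**Example 1 (A Fully Booked Schedule).** Let $\boldsymbol m=(2,4,\dots,2^{K-1},2^{K-1})$. While all arms stay, the last arm receives only a $2^{1-K}$ fraction of the rounds. To learn about it faster, the learner must give up another arm.

**Example 2 (No Room for a Patient Arm).** Let $\boldsymbol m=(2,2,M)$. However large $M$ is, the first pull of arm 3 costs the learner arm 1 or arm 2.

These examples raise two questions: *1) When should a learner give up an arm that might be optimal? 2) What is the smallest regret that impatience allows?*

### 1.1. Our Contributions

- When a cycle of length $n$ keeps all arms, we find the optimal worst-case regret, including its logarithmic factor (Theorems 3.1 and 4.1). It grows with the fourth root of $n$ and never exceeds $O(\sqrt{KT}+T^{2/3})$. FC-SE can incur $\Omega(\sqrt{nT})$, so a new algorithm is necessary (Proposition 3.3).

- When the cycle keeps only some arms, we prove a bound free of $n$ and of logarithms (Theorem 4.2). Up to a constant, it is never worse than the bound for FC-SE. Three of its four terms are tight up to constants, and the fourth up to the square root of a logarithm (Theorem 3.2).

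- For fixed $K$, we give the minimax regret uniformly over all patience vectors and horizons (Theorem 4.4).

All results concern worst-case regret. We do not treat gap-dependent bounds or arms that enter later.

### 1.2. Related Work

To our knowledge, Theorems 4.1 and 4.2 of Shao & Fang (2024) are the best previous guarantees in these two settings. The model and the use of feasible cycles are theirs. They also prove a lower bound that, for fixed $K$, has order $(T-Q)/\sqrt Q$ when some arm must leave by round $Q$. Our terms $T/\sqrt M$ and $T/\sqrt{m_j}$ reflect the same obstruction.

Irreversible loss of arms also produces $T^{2/3}$ rates in single-pass streaming bandits (Maiti et al., 2021; Wang, 2023) and under exposure constraints (Ben-Porat & Torkan, 2023). Our duels adapt an idea from best arm retention (He et al., 2024; Chen et al., 2025): discard arms only from a random subset, and keep that subset's winner.

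Finding a feasible cycle is the pinwheel problem (Holte et al., 1989). A cycle exists whenever $\sum_k1/m_k\le5/6$ (Kawamura, 2024), while deciding existence in general is PSPACE-complete (Fotakis et al., 2026). We take the cycle as input. Section 4.2 builds on Gąsieniec et al. (2021).

We also use several standard tools: power-of-two rounding (Holte et al., 1989), shortest-period-first service (Liu & Layland, 1973), systematic sampling (Madow, 1949), horizon-dependent confidence levels (Audibert & Bubeck, 2009; Auer & Ortner, 2010), selection of a good arm from the plays of a regret minimizer (Bubeck et al., 2009), and second-moment lower bounds (Ingster & Suslina, 2003).

## 2. Preliminaries

There are $K$ arms and $T$ rounds, with $2\le K\le T$. Rewards are independent, and those of arm $k$ are identically distributed and 1-sub-Gaussian around their mean $\mu_k$. We assume that means differ by at most 1. For a known gap bound $\bar\Delta>1$, rescaling multiplies our upper bounds by $\bar\Delta$.

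In round $r$ the learner pulls an available arm $a_r$. Arm $k$ leaves permanently at the end of any $m_k$ consecutive rounds in which it is not pulled. The learner knows $\boldsymbol m$ and $T$ and may randomize. Let $T_k(t)$ count the pulls of $k$ up to round $t$, and let $\mu(S)=\max_{k\in S}\mu_k$. The regret is
$$R_T=\mathbb E\sum_{r=1}^T\big(\mu([K])-\mu_{a_r}\big).$$
The minimax regret $R_T^*(\boldsymbol m)$ is the infimum over algorithms of the supremum of $R_T$ over reward distributions.

A *feasible cycle* for a set of arms is a finite word over that set whose infinite repetition contains each of its arms $k$ in every $m_k$ consecutive positions. The *core* is a set of $N\ge2$ arms, labeled $1,\dots,N$, with a given feasible cycle of length $n$. The other arms are *waiting arms*. If $N<K$, define
$$M=\min_{k>N}m_k,\qquad \lambda=\sum_{k>N}\frac1{m_k},\qquad \epsilon=\lambda+\frac NM .$$

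The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\wedge$ and $\vee$ for minimum and maximum. We use two results for ordinary bandits from Lattimore & Szepesvári (2020).

**(F1)** (Theorem 15.2.) Every algorithm has $R_T\ge\frac1{27}\sqrt{(K-1)T}$ on some unit-variance Gaussian instance with means in $[0,1]$. Hence $R_T^*(\boldsymbol m)\gtrsim\sqrt{KT}$ for every $\boldsymbol m$.

**(F2)** (Theorem 9.1.) The MOSS algorithm of Audibert & Bubeck (2009), run for a known number $V$ of rounds on at most $K$ arms with 1-sub-Gaussian noise, has regret at most $39\sqrt{KV}$ plus the sum of the gaps. Since its regret is also at most $V$ here, it is at most $40\sqrt{KV}$.

## 3. Hardness of the Problem and Limitations of FC-SE

The proofs for this section are in Appendix A.

### 3.1. Negative Results When All Arms Fit in a Cycle

For $0\le j\le K/2$, let $J=K-j$ and $L=2^jJ$. The *ruler vector*
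$$\boldsymbol m=(2,4,\dots,2^j,L,\dots,L)$$
has $j$ *fast* arms and $J$ *slow* arms. It has a feasible cycle of length $L$: fast arm $k$ takes the rounds congruent to $2^{k-1}$ modulo $2^k$, and the slow arms take the multiples of $2^j$ in turn.

**Theorem 3.1.** *Let $K\le n\le K2^{K/2}$. Some patience vector with a feasible cycle of length at most $n$ for all arms satisfies*
$$R_T^*(\boldsymbol m)\gtrsim\sqrt{KT}+\min\big\{(n\ln K)^{1/4}\sqrt T,\ T^{2/3}\big\}.$$

*Proof Sketch.* Fix a time $t$. Losing a fast arm, or many slow arms, by time $t$ costs $T/\sqrt t$. Otherwise almost every slow arm has about $t/L$ samples, and an advantage of order $1\wedge\sqrt{L\ln K/t}$ in one of them goes unnoticed. We choose $t$ to balance these costs. □

### 3.2. Negative Results with Waiting Arms

**Theorem 3.2.**

*(a) Let $N<K$ and let the core have patience $(2,4,\dots,2^{N-1},2^{N-1})$. For any patience of the waiting arms,*
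$$R_T^*(\boldsymbol m)\gtrsim\sqrt{KT}+T^{2/3}+T/\sqrt M .$$

*(b) Let $K=2N$. Let every core arm have patience $N$ and every waiting arm have patience $M=uN\le T/2$, where $u$ is a positive integer. Then $\epsilon=2/u$ and*
$$R_T^*(\boldsymbol m)\gtrsim T\epsilon^{3/2}\big/\sqrt{\ln(8/\epsilon)} .$$

### 3.3. Analysis of FC-SE Algorithm

When $N=K$, FC-SE follows its cycle until two confidence intervals, of radii $2\sqrt{\ln T/T_k(t)}$, become disjoint. This waiting is costly.

**Proposition 3.3.** *Let $T\ge4K$ and $4\le L\le T$. On the ruler vector with the above cycle, FC-SE has $R_T\gtrsim\sqrt{LT}$ for some Gaussian instance.*

## 4. Our Algorithm

### 4.1. FC-Duel Algorithm

FC-Duel keeps a set of *active* arms, initially $[K]$, and pulls only these. It creates room for exploration through *duels*, each of which dismisses the empirically worse of two frequently pulled arms. A duel is cheap even if the optimal arm loses, because the winner's mean is then likely to be close to it. The freed rounds are used to test all arms and to retain the waiting arms.

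**Pairs.** Order the core so that $m_1\le\dots\le m_N$. For each $i\le N/2$ with $m_{2i}\le16N$, arms $2i-1$ and $2i$ form *pair $i$*, of weight $\rho_i=1/m_{2i}$. After the preprocessing in Lemma B.1, which does not increase $n$, we have
$$W:=\sum_i\rho_i\ge1/32 .$$
In particular $m_2\le16N$. Let $w_1,w_2,\dots$ be the repeated cycle.

**Windows.** If $N<K$, assume $\epsilon\le2^{-11}$. For each waiting arm $k$, let $b_k$ be the largest power of two not exceeding $m_k/2$. Its *windows* are the intervals $((i-1)b_k,ib_k]$ for $i\ge1$. Put $b=\min_{k>N}b_k$ and $\Lambda=\sum_{k>N}1/b_k$, so that
$$b>M/4\ge64N,\qquad\Lambda\le4\lambda\le2^{-9}.$$
If $N=K$, put $b=\infty$ and $\Lambda=0$.

**Parameters.** Let $x=K+\sqrt{n\ln K}$. The algorithm is in *short-cycle mode* if $N=K$ and $x\le T^{1/3}$. Set $t_0=T/x$ in this mode and $t_0=T^{2/3}$ otherwise. Define
$$s_t=\frac1{64}\Big(\frac tT\Big)^{2/3}\mathbb I\{t\ge t_0\}+8\Lambda\,\mathbb I\{4t\ge b\},\qquad z_t=\frac tK\Big(\frac tT\Big)^{2/3},$$
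$$\ell_t=\ln\frac Tt,\qquad\theta_t=4\sqrt{\frac nt\ln\frac{Kt_0}t}\quad(\text{for }t<t_0).$$
Note that $s_t\le1/32\le W$ for $t\le T$.

---

**Algorithm 1: FC-Duel**

In round $r$, pull $w_r$ if it is active (a *scheduled pull*). Otherwise the round is a *vacancy*. At a vacancy, consider the active waiting arms that have had no service pull in their current window, and pull one with the smallest $b_k$ (a *service pull*). If there is none, the round is *free*. Ties are always broken by index.

For each power of two $t$ with $16N\le t<T/2$, *epoch $t$* consists of rounds $(2t,4t]$ and proceeds as follows.

1. **First half, rounds $(2t,3t]$.** Run a fresh MOSS on the active arms in the free rounds. Let $\bar X_k$ be the average reward of the scheduled pulls of $k$ in this half. A duel dismisses the member of a pair with the smaller $\bar X_k$.

2. **Regular duels.** If $s_t>0$, place the pairs as consecutive arcs of lengths $\rho_i$ on a circle of circumference $W$. Draw a uniformly random arc of length $s_t$ and select every pair that meets it. Hold a duel in each selected pair whose two arms are active.

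3. **Early duel.** In short-cycle mode with $n\le t<t_0$, hold a duel between arms 1 and 2 if both are active and $\bar X_1\wedge\bar X_2<\max_{k\text{ active}}\bar X_k-\theta_t$.

4. **Second half, rounds $(3t,4t]$.** Let $S$ be the active set, $V$ the number of free rounds in this half, and $q=\lfloor\frac V{3K}\wedge z_t\rfloor$. Run a fresh MOSS on $S$ in the first $V-q(K+|S|)$ free rounds. If $q\ge1$, let $h$ be the arm played in a uniformly random one of those rounds. In the remaining free rounds, make $Kq$ *champion pulls* of $h$ and $q$ *test pulls* of every arm in $S$.

5. **Screening.** For $k\in S$, let $u_k$ count its scheduled and test pulls in the second half, and let $\tilde u_k$ also count its champion pulls. Let $Y_k$ be the average of these $\tilde u_k$ rewards, and set
$$\mathrm{UCB}_k=Y_k+\sqrt{2\ell_t/\tilde u_k},\qquad\mathrm{LCB}_k=Y_k-\sqrt{2(\ell_t+\ln K)/\tilde u_k},$$
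with values $+\infty$ and $-\infty$ if $\tilde u_k=0$. Dismiss every $k$ with $\mathrm{UCB}_k<\max_{j\in S}\mathrm{LCB}_j$.

---

There are no vacancies before the first epoch. Within a half the active set is fixed, so the free rounds of that half are known when it starts. Each MOSS run sees only its own rewards. The following theorems are proved in Appendix B.

**Theorem 4.1.** *If $N=K$, then FC-Duel satisfies*
$$R_T\lesssim\sqrt{KT}+\min\big\{(n\ln K)^{1/4}\sqrt T,\ T^{2/3}\big\}.$$

This holds for every $n$, and Theorem 3.1 matches it for $n\le K2^{K/2}$. In particular, impatience costs only a constant factor when $n\le K^2/\ln K$.

**Theorem 4.2.** *If $N<K$ and $\epsilon\le2^{-11}$, then FC-Duel satisfies*
$$R_T\lesssim\sqrt{KT}+T^{2/3}+\frac T{\sqrt M}+T(1\wedge\epsilon)^{3/2}.$$
*If $\epsilon>2^{-11}$, the same bound holds trivially for every algorithm.*

Theorem 3.2(a) matches this bound up to a constant whenever $\epsilon^3\le1/M$. Theorem 3.2(b) shows that the last term is needed, up to a factor $\sqrt{\ln(8/\epsilon)}$ that we leave open.

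*Remark 4.3 (Comparison with FC-SE).* Theorem 4.2 of Shao & Fang (2024) uses a number $c>3n$ with $m_k\ge c\lceil\frac{k-N}{N-1}\rceil$ for $k>N$. With $p=\lceil\frac{K-N}{N-1}\rceil$, their bound is at least
$$(K-1)c+8T(1+p)\sqrt{n\ln T/c}.$$
Their hypothesis gives $M\ge c$ and $\epsilon\le N(2+\ln p)/c$. Moreover $(1\wedge\epsilon)^{3/2}\le\sqrt\epsilon$, and
$$Kc+T/\sqrt c\gtrsim K^{1/3}T^{2/3}\ge\sqrt{KT}\vee T^{2/3}.$$
So our bound is at most a constant times theirs for all parameters.

Their rate $K^{4/3}T^{2/3}(n\ln T)^{1/3}$ is obtained with $c\ge(T/K)^{2/3}n^{1/3}$, and it is nontrivial only if $T\ge K^4n$. In that range $T/\sqrt M\le K^{1/3}T^{2/3}$ and $T\epsilon^{3/2}\le KN(2+\ln K)^{3/2}\lesssim T^{2/3}$. Theorem 4.2 therefore gives $O(K^{1/3}T^{2/3})$, and it gives $O(T^{2/3})$ if also $M\ge T^{2/3}$.

### 4.2. Extension: Arbitrary Patience Vectors

For a fixed number of arms, no assumption on $\boldsymbol m$ is needed. Below, $\Theta_K$ hides constants that depend on $K$ but not on $\boldsymbol m$ or $T$. The proof, in Appendix C, does not make them explicit.

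**Theorem 4.4.** *Let $m_1\le\dots\le m_K$. If $[K]$ has no feasible cycle, let $j$ be the least index for which $[j]$ has none. Then*
$$R_T^*(\boldsymbol m)=\begin{cases}\Theta_K(\sqrt T)&\text{if }[K]\text{ has a feasible cycle},\\ \Theta_K\big(T^{2/3}+T/\sqrt{m_j}\big)&\text{if it has none and }m_1\ge2,\\ \Theta(T)&\text{if }m_1=1.\end{cases}$$

## A. Proofs for the Hardness Results

Fix an algorithm and let $R$ be its worst-case regret. All rewards here are Gaussian with variance 1. Under $P_0$ every mean is 0. Under $P_{k,\Delta}$ the mean of arm $k$ is raised to $\Delta\in(0,1]$. "Left by $t$" means left by the end of round $t$.

Let $u\ge1$, and let $A$ be an event determined by $a_1,\dots,a_t$ that implies $T_k(t)\le u$. Then $A$ depends on the rewards of arm $k$ only through the first $\lfloor u\rfloor$ of them. If $Z$ is the likelihood ratio of those rewards, we have
$$P_{k,\Delta}(A)=\mathbb E_0[Z\,\mathbb I_A].\tag{1}$$

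**Lemma A.1.** *For such $A$, any $r\ge1$ and $\Delta=(ru)^{-1/2}$, we have $P_{k,\Delta}(A)\ge e^{-1}P_0(A)^{1+1/r}$.*

*Proof.* Hölder's inequality gives
$$P_0(A)\le\mathbb E_0[Z\mathbb I_A]^{r/(r+1)}\,\mathbb E_0[Z^{-r}]^{1/(r+1)},$$
and $\mathbb E_0Z^{-r}=\exp(r(r+1)\lfloor u\rfloor\Delta^2/2)\le e^r$. □

Under $P_{k,\Delta}$, every round without a pull of $k$ costs $\Delta$. Taking $r=1$ yields
$$R\gtrsim\frac T{\sqrt u}\,P_0\big(k\text{ left by }t,\ T_k(t)\le u\big)^2\qquad(t\le T/2),\tag{2}$$
$$R\gtrsim\frac{t-u}{\sqrt u}\,P_0\big(T_k(t)\le u\big)^2\qquad(u\le t\le T).\tag{3}$$

**Lemma A.2.** *Let $t\le T/2$. Let $G$ be a set of arms of which at most three have patience in any interval $[2^i,2^{i+1})$. Suppose every $k\in G$ satisfies $m_k\le t$ and $1-\sum_{i\in G}1/m_i\le1/m_k$. If some arm of $G$ has left by $t$ with $P_0$-probability at least $1/4$, then $R\gtrsim T/\sqrt t$.*

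*Proof.* Suppose $k$ is among the first arms of $G$ to leave, at the end of round $s\le t$. Each other $i\in G$ has had at least $\lfloor(s-1)/m_i\rfloor\ge s/m_i-1$ pulls. So $k$ has had at most $u_k:=2t/m_k+|G|$ pulls.

The probabilities $p_k=P_0(k\text{ left by }t,\ T_k(t)\le u_k)$ therefore sum to at least $1/4$. By (2), $p_k\lesssim\sqrt{R/T}\,u_k^{1/4}$. Since $|G|\le3(1+\log_2t)$,
$$\sum_{k\in G}u_k^{1/4}\le(2t)^{1/4}\sum_{k\in G}m_k^{-1/4}+|G|^{5/4}\lesssim t^{1/4}.$$
Hence $1\lesssim\sqrt{R/T}\,t^{1/4}$. □

**Lemma A.3.** *Consider a ruler vector with $L\ge4$, and let $t=uL\le T/2$ for a positive integer $u$. Then*
$$R\gtrsim\min\big\{T/\sqrt t,\ t,\ \sqrt{Lt\ln K}\big\}.$$

*Proof.* Put $\eta=2^{-7}J^{-1/5}$. Let $E_1$ be the event that a fast arm has left by $t$. Let $E_2$ be the event that no fast arm has, but more than $\eta J$ slow arms have. Let $E_3$ be the complement of $E_1\cup E_2$. Outside $E_1$, fast arm $k$ has at least $t/2^k$ pulls by $t$, so the slow arms have at most $Ju$ pulls in total. At least one of the following cases holds.

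*Case 1: $P_0(E_1)\ge1/4$.* Apply Lemma A.2 to the fast arms.

*Case 2: $P_0(E_2)\ge1/4$.* On $E_2$, at most $\eta J/2$ slow arms have more than $2u/\eta$ pulls. So at least $\eta J/2$ slow arms have left with at most $2u/\eta$ pulls. Some fixed slow arm does so with probability at least $\eta/8$. By (2),
$$R\gtrsim\eta^{5/2}T/\sqrt u\gtrsim T/\sqrt{Ju}\ge T/\sqrt t .$$

*Case 3: $P_0(E_3)\ge1/2$.* On $E_3$, all but at most $\eta J$ slow arms have at least $u$ pulls. As the total is at most $Ju$, at most $\eta J$ slow arms have more than $2u$ pulls. Set
$$\Delta=1\wedge\sqrt{\ln(1+J^{1/5}/4)/(2u)} .$$
For each slow arm $k$, let $Z_k$ be the likelihood ratio of its first $2u$ rewards. Under $P_0$ the $Z_k$ are independent with mean 1, and $\mathbb E_0Z_k^2=e^{2u\Delta^2}\le1+J^{1/5}/4$. Their average $\bar Z$ has variance at most $1/4$, so
$$\mathbb E_0[\bar Z\,\mathbb I_{E_3}]\ge P_0(E_3)-\sqrt{\operatorname{Var}\bar Z\cdot\operatorname{Var}\mathbb I_{E_3}}\ge1/4 .$$
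By Cauchy–Schwarz, with the sum running over slow arms,
$$\frac1J\sum_k\mathbb E_0\big[Z_k\mathbb I\{E_3,\,T_k(t)>2u\}\big]\le\sqrt{2J^{1/5}\eta}=1/8 .$$
Subtracting and using (1), some slow arm $k$ has $P_{k,\Delta}(E_3,\,T_k(t)\le2u)\ge1/8$. Thus $R\ge\Delta(t-2u)/8\ge\Delta t/16$. Since $J\ge K/2$, this is $\gtrsim t\wedge\sqrt{Lt\ln K}$. □

*Proof of Theorem 3.1.* Let $n'=n\wedge T^{2/3}$ and $\Phi=\min\{(n'\ln K)^{1/4}\sqrt T,\,T^{2/3}\}$. This is within a constant of the minimum in the theorem, so by (F1) it suffices to show $R\gtrsim\Phi$.

If $n'<K\vee16$ or $\Phi<\sqrt{2T}$, then $\Phi\lesssim\sqrt{KT}$, and the vector $(K,\dots,K)$ works by (F1).

Otherwise take the ruler vector with $j=\lfloor\log_2(n'/K)\rfloor\le K/2$. Then $4\le n'/4<L\le n'$. The number $t^*=(T/\Phi)^2$ lies in $[T^{2/3},T/2]$, so $t^*\ge L$. Let $t=L\lfloor t^*/L\rfloor\in[t^*/2,t^*]$. We have
$$T/\sqrt t\ge\Phi,\qquad t\ge\Phi/2,\qquad\sqrt{Lt\ln K}\gtrsim\sqrt{n'\ln K}\;T/\Phi\ge\Phi .$$
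Lemma A.3 completes the proof. □

*Proof of Theorem 3.2.* (a) By (F1) we may assume $T\ge8$. Label the arms so that $m_{N+1}=M$. For a power of two $t\ge2$, let $G_t$ be the set of core arms with $m_k\le t$. Each of these $m_k$ divides $t$, and $\sum_{k\in G_t}1/m_k$ is $1$ or $1-1/t$. So if no arm of $G_t$ has left by $t$, then $T_{N+1}(t)\le1$.

First let $t$ be the largest power of two at most $T^{2/3}$, so that $4\le t\le T/2$. If an arm of $G_t$ has left by $t$ with $P_0$-probability at least $1/2$, Lemma A.2 gives $R\gtrsim T^{2/3}$. Otherwise (3) with $u=1$ gives the same bound.

It remains to obtain $T/\sqrt M$, which follows from (F1) if $M>T/8$. If $M\le T/8$, choose a power of two $t\in[2M,4M)$. Keeping arm $N+1$ through round $t$ takes at least two pulls. So some arm of $G_t\cup\{N+1\}$ has surely left by $t$, and Lemma A.2 applies to this set.

(b) Let $E$ be the event that at least $N/2$ waiting arms are unpulled by round $M$. If $P_0(E)\ge1/2$, some waiting arm leaves unpulled with probability at least $1/4$, and (2) gives $R\gtrsim T$.

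Outside $E$, the core receives fewer than $Nu-N/2$ pulls by round $M$. So more than $N/(2u)$ core arms have fewer than $u$ pulls, and all of these have left by $M$. If $P_0(E)<1/2$, some fixed core arm does this with probability at least $1/(4u)$. Lemma A.1 with $r=\ln(4u)$ gives
$$R\ge\frac T2\cdot\frac1{\sqrt{u\ln(4u)}}\cdot\frac1{4e^2u}.\qquad\square$$

*Proof of Proposition 3.3.* Under $P_0$, a union bound shows that all confidence intervals contain 0 with probability at least $1-2K/T\ge1/2$. On this event FC-SE eliminates no arm, so a slow arm receives at most $u=2T/L\le T/2$ pulls. Apply (3) with $t=T$. □

## B. Proofs for FC-Duel Algorithm

We let the last epoch run to its end, which can only increase regret. Sums over $t$ range over epochs, so $t$ is a power of two and $\ell_t>\ln2$.

### B.1. Feasibility

**Lemma B.1.** *One can lower the patience values of the core, and find a feasible cycle of length at most $n$ for the lowered values, so that $W\ge1/32$.*

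*Proof.* Every core arm occurs in the cycle, so first replace $m_k$ by $m_k\wedge n$. Suppose that $W<1/32$ for these values. A core arm $k\ge2$ with $m_k\le16N$ has $1/m_k\le\rho_{\lfloor k/2\rfloor}$. Therefore
$$\sum_{k=2}^N\frac1{m_k\wedge16N}\le2W+\frac1{16}<\frac18 .$$
In particular $m_2>8$. Also $m_1\ge2$, because the cycle contains at least two arms.

Put $m_1'=2$ and $m_2'=4$. For $3\le k\le N$, let $m_k'$ be the largest power of two at most $m_k\wedge16N$. These values are nondecreasing, and their reciprocals sum to at most 1.

In increasing order of $k$, give arm $k$ an unassigned residue class modulo $m_k'$. One exists because the unassigned rounds form a union of such classes and have positive density. Give any remaining rounds to arm 1. The period is $m_N'\le n$, and now $\rho_1=1/4$. □

After the regular duels of epoch $t$, every selected pair contains a dismissed arm. These pairs have total weight at least $s_t$, because their arcs cover the random arc. In any interval of $d\ge16N$ rounds, each arm of pair $i$ occurs in $w$ at least $\lfloor d\rho_i\rfloor\ge d\rho_i/2$ times. Hence
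$$\text{every interval of }d\ge16N\text{ rounds after round }3t\text{ has at least }ds_t/2\text{ vacancies.}\tag{4}$$

**Lemma B.2.** *No arm leaves while it is active.*

*Proof.* An active core arm has received all its scheduled pulls.

Let $I$ be a window of a waiting arm $k$ that ends during the run, with $k$ active throughout $I$. Then $b/4\ge16N$ is the index of an epoch, and $s_{b/4}\ge8\Lambda$. The last quarter of $I$ lies after round $3b/4$, so by (4) it contains at least $b_k\Lambda$ vacancies.

Suppose $k$ receives no service pull in $I$. Then each of these vacancies serves another arm $j$ with $b_j\le b_k$. The windows of such an arm partition $I$, so it is served at most $b_k/b_j$ times in $I$. These counts sum to at most $b_k\Lambda-1$, a contradiction.

Thus $k$ is pulled in each of its windows while it is active. Any $m_k\ge2b_k$ consecutive rounds contain a whole window, which proves the claim. □

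### B.2. The Cost of Dismissing Arms

The *drop* of a dismissal step is the decrease it causes in the largest active mean. The *play loss* of a pull is the largest active mean at that time minus the mean of the pulled arm. Then
$$R_T\le T\,\mathbb E[\text{total drop}]+\mathbb E[\text{total play loss}].\tag{5}$$

**Lemma B.3.** *The expected total drop from duels is at most a constant times*
$$\frac1{\sqrt{t_0}}+\sqrt{\frac NT}+\frac1{\sqrt M}+\lambda\sqrt{\frac NM},$$
*where the last two terms are absent if $N=K$.*

*Proof.* Condition on the history before epoch $t$, and fix a best active arm $k$. Write $\xi_j=\bar X_j-\mu_j$. Duels cause a drop only if $k$ belongs to some pair $i$ and loses to its partner $k'$. The drop is then at most $\mu_k-\mu_{k'}\le\xi_{k'}-\xi_k$. Both arms have at least $t\rho_i/2$ samples, so
$$\mathbb E(\xi_{k'}-\xi_k)^2\le4/(t\rho_i).\tag{6}$$

*Regular duels.* Pair $i$ is selected independently of the rewards, with probability at most $(\rho_i+s_t)/W$. Since $1/(16N)\le\rho_i\le1$, the expected drop is at most
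$$32(\rho_i+s_t)\frac2{\sqrt{t\rho_i}}\le\frac{64}{\sqrt t}+256\,s_t\sqrt{\frac Nt}.$$
These duels occur only when $t\ge t_0\wedge(b/4)$. Summing the geometric series and using $b>M/4$ and $\Lambda\le4\lambda$ gives the stated bound.

*Early duel.* Every active arm has at least $t/(2n)$ samples. If $k$ is dismissed, then $\xi_j-\xi_k>\theta_t$ for some active $j$. This has probability at most
$$K\exp\big(-t\theta_t^2/(8n)\big)=(t/t_0)^2/K .$$
By (6), Cauchy–Schwarz and $\rho_1\ge1/(16K)$, the expected drop is at most $8\sqrt t/t_0$. The sum over $t<t_0$ is $\lesssim1/\sqrt{t_0}$. □

Next, condition on the history up to the start of the second half of epoch $t$. This fixes $S$, $q$ and all $u_k$. Under this conditioning, define
$$\underline u=\min_{k\in S}u_k\ge q,\qquad g_k=\mathbb E\big[(\mu(S)-\mu_k)\,\mathbb I\{k\text{ survives the screening}\}\big]\quad(k\in S).$$
If $q\ge1$, the MOSS run lasts at least $V-2Kq\ge Kq$ rounds, so (F2) gives
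$$\mathbb E[\mu(S)-\mu_h]\le40/\sqrt q .\tag{7}$$

**Lemma B.4.** *Under this conditioning:*

*(a) The expected drop of the screening is $\lesssim(t/T)/\sqrt{1\vee\underline u}$.*

*(b) If $\underline u\ge1$, then for all $j,k\in S$,*
$$g_k\lesssim\mu(S)-\mu_j+\sqrt{\ell_t/u_k}+\sqrt{(\ell_t+\ln K)/u_j}.$$

*(c) For all $k\in S$, $g_k\lesssim\sqrt{\ell_t/(1\vee q)}$.*

*Proof.* Condition further on the MOSS run and on $h$. This fixes all $\tilde u_k$. The screening uses other rewards, so $Y_k-\mu_k$ is $\tilde u_k^{-1/2}$-sub-Gaussian whenever $\tilde u_k\ge1$.

(a) Fix a best arm $k$ of $S$. An arm $j$ with the largest LCB always survives. If $k$ is dismissed, then $\mathrm{UCB}_k<\mathrm{LCB}_j$, so the drop is at most
$$\mu_k-\mu_j\le(\mu_k-\mathrm{UCB}_k)_++\sum_{i\in S}(\mathrm{LCB}_i-\mu_i)_+ .$$
Arms without samples contribute zero. For a $\sigma$-sub-Gaussian $\xi$ and $y\ge0$, integrating the tail bound gives
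$$\mathbb E(\xi-\sigma\sqrt{2y})_+\le\sqrt{\pi/2}\,\sigma e^{-y}.$$
Apply this with $y=\ell_t$ to the first term and with $y=\ell_t+\ln K$ to each term of the sum.

(b) If $k$ survives, then $\mathrm{UCB}_k\ge\mathrm{LCB}_j$, and hence
$$\mu(S)-\mu_k\le\mu(S)-\mu_j+|Y_k-\mu_k|+|Y_j-\mu_j|+\sqrt{\frac{2\ell_t}{\tilde u_k}}+\sqrt{\frac{2(\ell_t+\ln K)}{\tilde u_j}}.\tag{8}$$
The right side is nonnegative. Take expectations, using $\mathbb E|Y_i-\mu_i|\le\tilde u_i^{-1/2}$ and $\tilde u_i\ge u_i$.

(c) If $q=0$, use $g_k\le1$. Otherwise apply (8) with $j=h$, where $\tilde u_k\ge q$ and $\tilde u_h\ge Kq$. Then average over $h$ using (7). □

### B.3. Regret Bounds

Call scheduled, service and test pulls *routine*. Let $C_t$ be the sum of two quantities: $T$ times the expected drop of the screening in epoch $t$, and the expected play loss of the routine pulls in epoch $2t$ (zero if that epoch does not exist). Lemma B.4(a) shows that
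$$C_t\lesssim t\quad\text{for every }t.\tag{9}$$

The initial rounds and the first epoch have play loss at most $128N$. By (F2) and (7), the MOSS and champion pulls of epoch $t$ have expected play loss $\lesssim\sqrt{Kt}$, since $Kq\le t$. Combining this with (5), Lemma B.3 and $\lambda\sqrt{N/M}\le\epsilon^{3/2}$, we obtain
$$R_T\lesssim\sqrt{KT}+\frac T{\sqrt{t_0}}+\sum_tC_t+\mathbb I\{N<K\}\Big(\frac T{\sqrt M}+T\epsilon^{3/2}\Big).\tag{10}$$

Let $v_k^{\mathrm s}$ be the number of occurrences of $k$ in $w$ during epoch $2t$. The number of routine pulls of $k$ in that epoch is at most the deterministic quantity
$$v_k=v_k^{\mathrm s}+\mathbb I\{k>N\}\,(1\vee4t/b_k)+z_{2t}.$$
Active sets only shrink. So, under the conditioning of Lemma B.4, these pulls have expected play loss at most $\sum_{k\in S}v_kg_k$. For $t\ge K$ we have $\sum_kv_k\le4t+K+4t\Lambda+2t\le8t$.

**Lemma B.5.** $\sum_{t\ge t_0}C_t\lesssim\sqrt{KT}$.

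*Proof.* By (9), the epochs with $t<K$ contribute $O(K)$. Let $t\ge t_0\vee K$. By (4), the second half of epoch $t$ has at least $ts_t/2$ vacancies. The number of service pulls in it is at most
$$\sum_{k>N}(1\vee t/b_k)\le K+t\Lambda\,\mathbb I\{4t\ge b\}.$$
Thus $V\ge K(z_t/128-1)$. It follows that $q\ge z_t/384-4/3$, and so $1\vee q\gtrsim z_t$. Parts (a) and (c) of Lemma B.4 give $C_t\lesssim t\sqrt{\ell_t/z_t}$. Finally, summing over all epochs,
$$\sum_tt\sqrt{\ell_t/z_t}=\sqrt{KT}\sum_t(t/T)^{1/6}\sqrt{\ln(T/t)}\lesssim\sqrt{KT}.\tag{11}$$
□

*Proof of Theorem 4.2.* Here $t_0=T^{2/3}$. By (9), $\sum_{t<t_0}C_t\lesssim T^{2/3}$. Insert this and Lemma B.5 into (10). □

*Proof of Theorem 4.1.* Since $\sqrt{xT}\le\sqrt{KT}+(n\ln K)^{1/4}\sqrt T$, it suffices to prove
$$R_T\lesssim\sqrt{KT}+\big(\sqrt{xT}\wedge T^{2/3}\big).$$
If $x>T^{1/3}$, the minimum equals $T^{2/3}=t_0$ and the preceding proof applies.

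Now assume short-cycle mode. Then $T/\sqrt{t_0}=\sqrt{xT}\le T^{2/3}$. By (10) and Lemma B.5, it remains to show that $\sum_{t<t_0}C_t\lesssim\sqrt{xT}$. We claim that for $t<t_0$,
$$C_t\lesssim\sqrt{nt\ln(Kt_0/t)}+\sqrt{(n\wedge K^2)\,t\ell_t}+t\sqrt{\ell_t/z_t}.\tag{12}$$

For $t<n$ this follows from (9). Let $n\le t<t_0$, and note that $\ell_t\ge\ln x\ge\ln K$. If an arm $k\in S$ occurs $n_k\ge1$ times in the cycle, then
$$u_k\ge n_kt/(2n),\qquad v_k^{\mathrm s}\le5n_kt/n\le10u_k .$$
By Lemma B.4(a), the screening contributes $\lesssim\sqrt{nt}$ to $C_t$. Lemma B.4(b), with $j$ a best arm of $S$, gives
$$g_k\lesssim\sqrt{n\ell_t/t}.\tag{13}$$
So the test pulls contribute $\lesssim Kz_{2t}\sqrt{n\ell_t/t}\lesssim\sqrt{nt}$, because $(t/T)^{2/3}\sqrt{\ell_t}$ is bounded. There are no service pulls. For the scheduled pulls, recall that $\sum_kv_k^{\mathrm s}=4t$ and consider two cases.

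*Case 1: arms 1 and 2 both belong to $S$.* Then $u_1\ge t/(32K)$. Lemma B.4(b) with $j=1$ and Cauchy–Schwarz give
$$\sum_{k\in S}v_k^{\mathrm s}g_k\lesssim t(\mu(S)-\mu_1)+\sum_{k\in S}\sqrt{\ell_tv_k^{\mathrm s}}+\sqrt{Kt\ell_t}\lesssim t(\mu(S)-\mu_1)+\sqrt{Kt\ell_t}.$$
In this case no duel took place in epoch $t$. Let $k^\circ$ be a best active arm at the start of the epoch. Then $\bar X_1\ge\bar X_{k^\circ}-\theta_t$, so
$$\mu(S)-\mu_1\le\theta_t+|\bar X_1-\mu_1|+|\bar X_{k^\circ}-\mu_{k^\circ}| .$$
Each average uses at least $t/(2n)$ samples. Therefore
$$\mathbb E\big[(\mu(S)-\mu_1)\,\mathbb I\{1,2\in S\}\big]\le\theta_t+2\sqrt{2n/t}\lesssim\theta_t .$$
As $K\le n\wedge K^2$, this case is covered by the first two terms of (12).

*Case 2: arm 1 or arm 2 has been dismissed.* Its scheduled rounds are free, so $V\ge t/(32K)$ and $1\vee q\gtrsim(t/K^2)\wedge z_t$. Lemma B.4(c) and (13) give
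$$g_k\lesssim\sqrt{(n\wedge K^2)\ell_t/t}+\sqrt{\ell_t/z_t}.$$
This case is covered by the last two terms of (12), and the claim follows.

Sum (12) over $t<t_0$, using $\ell_t=\ln x+\ln(t_0/t)$ and (11):
$$\sum_{t<t_0}C_t\lesssim\sqrt{t_0}\Big(\sqrt{n\ln K}+\sqrt{(n\wedge K^2)\ln x}\Big)+\sqrt{KT}.$$
Finally,
$$(n\wedge K^2)\ln x\le n\ln K+K^2\ln(x/K)\le x^2+Kx\le2x^2 .$$
So the sum is $\lesssim x\sqrt{t_0}+\sqrt{KT}\le2\sqrt{xT}$. □

## C. Proofs for Arbitrary Patience Vectors

**Lemma C.1.** *For every $j$ there is an integer $B_j$ with the following property. If arms $1,\dots,j$ have no feasible cycle and none of them has left by $t$, then $\min_{k\le j}T_k(t)<B_j$.*

*Proof.* Suppose not. Then for every $B$ there is a vector $\boldsymbol m^B$ of $j$ patience values with no feasible cycle, and a sequence of pulls that keeps all $j$ arms and pulls each at least $B$ times. We may replace pulls of any other arms by pulls of arm 1.

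Pass to a subsequence along which each coordinate of $\boldsymbol m^B$ is constant or tends to infinity. Let $F$ be the set of constant coordinates. Choose $k\in[j]\setminus F$ if possible, and $k=1$ otherwise.

The numbers of rounds since the last pulls of the arms in $F$ form a state with at most $\prod_{i\in F}m_i^B$ possible values. Fix $B$ larger than this constant. Two pulls of $k$ then produce the same state. The segment that starts after the first of them and ends with the second can be repeated forever without losing an arm of $F$.

If $F=[j]$, this segment is a feasible cycle, a contradiction. Otherwise concatenate $j-|F|$ copies of it, and give the last positions of the copies to the different arms outside $F$. This fixed cycle is feasible once the coordinates outside $F$ exceed its length, again a contradiction. □

*Proof of Theorem 4.4.* We treat the three cases in turn.

*A feasible cycle exists.* Theorem 3.1 of Gąsieniec et al. (2021) states that for each $K$ there is a finite set of cycles such that every $K$-arm vector with a feasible cycle has one in this set. So $n$ can be bounded in terms of $K$. Apply Theorem 4.1 and (F1).

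*No feasible cycle exists and $m_1\ge2$.* The cycle "1, 2" is feasible for the first two arms, so $j\ge3$. Take $[j-1]$ as the core. Then $M=m_j$ and $\epsilon\le K/m_j$, and Theorem 4.2 gives the upper bound.

For the lower bound, use the notation of Appendix A and let $B=\max_{i\le K}B_i$. By (F1) we may assume that $T\ge8$ and $\lfloor T^{2/3}\rfloor\ge2B$. Put $t=Bm_j\wedge\lfloor T^{2/3}\rfloor$, and let $D$ be the event that an arm of $[j]$ has left by $t$.

If $P_0(D)\ge1/2$, some fixed arm has left by $t$ with probability at least $1/(2K)$. Then (2) with $u=t$ gives
$$R\gtrsim\frac T{K^2\sqrt t}\ge\frac1{K^2}\Big(T^{2/3}\vee\frac T{\sqrt{Bm_j}}\Big).$$

If $P_0(D)<1/2$, then $t<Bm_j$, because keeping all of $[j]$ through round $Bm_j$ would contradict Lemma C.1. So $t=\lfloor T^{2/3}\rfloor$ and $T/\sqrt{m_j}\lesssim\sqrt B\,T^{2/3}$. By Lemma C.1, some fixed arm has $T_k(t)\le B$ with probability at least $1/(2K)$. Now (3) gives $R\gtrsim T^{2/3}/(K^2\sqrt B)$, as required.

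*$m_1=1$.* Let $\mu_1=1/2$, and let the other means be either all 0 or all 1. The number $\tau\le T$ of initial consecutive pulls of arm 1 has the same distribution in both instances, and arm 1 is never pulled afterwards. The regrets are $\mathbb E[T-\tau]/2$ and $\mathbb E[\tau]/2$ respectively, so one of them is at least $T/4$. The upper bound $T$ is trivial. □
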